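# Evaluation of Acquisition Errors between Causal Models with Different Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—The accuracy of an acquired non-impeding noisy-AND (NIN-AND) tree model is measured by comparing its conditional probability table with that of a reference model. Both models have size linear in the number $n$ of causes, but their trees may differ, and the comparison is a sum over $2^n$ configurations. We ask whether this sum can be approximated to a small relative error in polynomial time. For binary models with rational parameters, the Euclidean distance is #P-hard to compute exactly, but has a deterministic fully polynomial approximation scheme. For independent causes, we classify the $\alpha$-divergences for each fixed rational $\alpha$. If $0<\alpha<1$, which includes the Hellinger distance, there is a deterministic scheme. If $\alpha\in\{0,1\}$, which gives the KL divergence, there is a randomized scheme, and a deterministic one would derandomize additive approximate counting for all Boolean formulas. For every other $\alpha$, approximation is NP-hard. The hardness results use parameters exponentially close to 0 and 1. The schemes extend to Bayesian networks with hidden variables on unrelated graphs, provided that treewidths and domain sizes are bounded and the divergence is finite.

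## 1 INTRODUCTION

An NIN-AND tree model [XJ07] specifies the conditional probability table (CPT) of an effect with $n$ causes by a tree of gates and $n$ probabilities. Xiang and Truong [XT14] give two methods for acquiring the tree. They argue that an acquired model should be judged against the true model, and they do so by the Euclidean distance between the two CPTs, for $n\le7$. They name the Kullback–Leibler (KL) divergence as an alternative for future study.

Such an evaluation expands both models into full tables, and so gives up their compactness. When acquisition returns a wrong tree, the models also lack a common structure over which the sum can be computed recursively. Sampling table entries does not give a small relative error either (Example 1). This paper asks which error measures can be evaluated from the two compact models directly. Table 1 gives the answer.

**TABLE 1.** Approximating the error between two NIN-AND tree models

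| Measure | Algorithm | Limit |
|---|---|---|
| Euclidean distance | deterministic scheme | exact value is #P-hard |
| $\alpha$-divergence, $0<\alpha<1$ (e.g., Hellinger) | deterministic scheme | |
| $\alpha\in\{0,1\}$ (KL) | randomized scheme | a deterministic scheme derandomizes additive counting for formulas |
| $\alpha\notin[0,1]$ (e.g., $\chi^2$) | | NP-hard within a factor $2^{n^{1/4}}$ |

Several divergences can be computed exactly for circuits with compatible structures [VCL+21], and for fully observed decomposable models whose combined graph has small treewidth [LPPW23]. Neither condition holds in general for two NIN-AND trees. Relative approximation has been studied mainly for the total variation distance. Randomized schemes are known for Bayesian networks (BNs) on a common graph of small treewidth [BGM+24], and for weighted tree automata on a common tree [BCFM26]. A deterministic scheme is known for latent-tree Ising models of the same topology [Fu26]. Other divergences have been approximated for Ising models under conditions on the parameters [FF25].

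To our knowledge, no earlier deterministic scheme handles models with hidden variables on different trees, and no earlier scheme handles their Hellinger distance or KL divergence. Our main tool computes an inner product across two trees with an error of second order in the distance between the models.

Several ingredients come from earlier work. Comparing two differently ordered programs one cut at a time is the idea of the exact identity test in [GKST17]. Our column selection derandomizes adaptive sampling [DRVW06] for a matrix that is too large to write down. Projecting along a tree follows the hierarchical singular value decomposition [Gra10]. Rounding of intermediate values is standard in approximate counting [GKM+11], as is sampling one variable at a time [JVV86]. Our reductions refine the known hardness of implication between read-once formulas [HS90].

Section 2 defines the models and the error measures, and Section 3 encodes the models as tree tables. Section 4 treats the Euclidean distance and Section 5 the divergences. Section 6 proves the limits.

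## 2 MODELS AND ERROR MEASURES

We draw trees with the causes at the leaves, which reverses the convention of [XT14].

**Definition 1.** An *NIN-AND tree model* over binary causes $c_1,\dots,c_n$ is a rooted tree with these causes as leaves. Each internal node is a *direct* or a *dual* gate, and each cause has a rational single-causal probability $p_i\in(0,1)$.

Given a configuration $x$ of the causes, a node is *absent* if no cause below it is active. An active cause has value $p_i$. If the present inputs of a gate have values $q_j$, a direct gate has value $\prod_j q_j$ and a dual gate has value $1-\prod_j(1-q_j)$. The CPT entry $F(x)=P(e^+\mid x)$ is the value of the root, or 0 if the root is absent.

Write $\langle F,G\rangle=\sum_xF(x)G(x)$ and $\|F\|^2=\langle F,F\rangle$. The acquisition error of [XT14] is
$$dm(F,G)=\|F-G\|/\sqrt{2^n-1}.$$

For divergences, let the causes be independent, with given rational marginals in $(0,1)$. The two models then define joint distributions $P$ and $Q$ over the causes and the effect. These have the same support.

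**Definition 2** ([CR84]). For nonnegative functions $P$ and $Q$, the *$\alpha$-divergence* is $D_\alpha(P,Q)=\sum_x d_\alpha(P(x),Q(x))$, where
$$d_\alpha(a,b)=\frac{\alpha a+(1-\alpha)b-a^\alpha b^{1-\alpha}}{\alpha(1-\alpha)}\qquad(\alpha\ne0,1),$$
$$d_1(a,b)=d_0(b,a)=a\ln(a/b)-a+b.$$
We set $d_\alpha(0,0)=0$ and $0\ln0=0$.

Thus $D_\alpha(P,Q)=D_{1-\alpha}(Q,P)$. For distributions, $D_1$ is the KL divergence and $2D_2$ is the $\chi^2$ divergence. We write
$$h(a,b)=(\sqrt a-\sqrt b)^2,\qquad H=\sum_xh(P(x),Q(x))=D_{1/2}/2 .$$
Up to normalization, $H$ is the squared Hellinger distance.

An *FPTAS* is a deterministic algorithm that returns a quantity within a factor $1\pm\varepsilon$, in time polynomial in $1/\varepsilon$ and the bit length of the input. An *FPRAS* is a randomized algorithm that does so with probability at least $3/4$.

**Example 1.** Let every $p_i$ be $1/2$. Let $F$ have a single dual gate, and let $G$ differ only in that $c_1$ and $c_2$ first meet at a direct gate. For uniform $x$, the variable $Y=(F(x)-G(x))^2$ has mean $\frac1{16}(5/8)^{n-2}$, and $E[Y^2]/E[Y]^2=4(34/25)^{n-2}$. The error is exponentially small, and a sample mean of $Y$ needs exponentially many entries to have small relative variance.

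## 3 CONCISE ENCODING OF TABLES

In Sections 3 to 5, $n\ge2$ is the number of variables, which may include the effect. Each variable has a finite domain.

**Definition 3.** Let $T$ be a rooted binary tree whose leaves are the variables, and let $V_v$ be the set of variables below a node $v$. A *$T$-table of width $w$* gives each node $v$ a vector $z_v$ of at most $w$ functions of $V_v$, as follows.

1) At a leaf, $z_v$ is listed explicitly, with rational entries.
2) At a node with children $v'$ and $v''$, $z_v=\Phi_v(z_{v'},z_{v''})$ for a given rational bilinear map $\Phi_v$.
3) At the root, $z_v$ has one coordinate, which is the function represented.

The table is *nonnegative* if all leaf entries and all coefficients of the maps $\Phi_v$ are nonnegative.

The following encoding uses the same three states as de-causalization [XL18].

**Proposition 1.** The CPT and the joint distribution of an NIN-AND tree model are nonnegative tree tables of width 3.

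*Proof:* Split each gate into binary gates of the same type. Use coordinates $(z^0,z^+,z^-)$ for absence, success and failure. An inactive cause has vector $(1,0,0)$ and an active cause has $(0,p_i,1-p_i)$. A direct gate maps $y,z$ to
$$\big(y^0z^0,\ \ y^+z^++y^+z^0+y^0z^+,\ \ y^-(z^0+z^++z^-)+(y^0+y^+)z^-\big).$$
A dual gate is the same with $+$ and $-$ exchanged. The CPT is $z^+$ at the top gate.

For the joint distribution, multiply each leaf vector by the marginal probability of its value. Then join the top gate to a new leaf for $e$, selecting $z^+$ for $e^+$ and $z^0+z^-$ for $e^-$. □

Variable elimination along a tree decomposition likewise turns the observed distribution of a BN of bounded treewidth and domain size into a nonnegative tree table of bounded width. Our algorithms therefore also cover the comparison with Chow–Liu trees in [XT14, Section 7.4].

Throughout, $L$ is the bit length of the input tables. There are at most $2^L$ configurations. Every coordinate of every $z_v$ has absolute value at most $2^{O(L)}$, and it is an integer multiple of the reciprocal of the product of all input denominators. Hence

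$$\text{nonzero values, and nonzero differences of values, have absolute value at least }2^{-O(L)}.\tag{1}$$

Sums and pointwise products of $T$-tables are $T$-tables, by direct sums and tensor products of their vectors. On a single tree we can also evaluate sums over several copies of the variables.

**Proposition 2.** Fix $k$. Given $T$-tables $G_1,\dots,G_k$ and, for each variable $i$, a set $Z_i$ of $k$-tuples of its values, the sum
$$\sum G_1(x^1)\cdots G_k(x^k),$$
over all $x^1,\dots,x^k$ with $(x_i^1,\dots,x_i^k)\in Z_i$ for every $i$, is computable in polynomial time.

*Proof:* At each node, compute the tensor product of the $k$ vectors, summed over the allowed values of the variables below the node. At a leaf this is a sum over $Z_i$. At any other node, apply the tensor product of the $k$ bilinear maps to the results for its children. □

The sets $Z_i$ allow us to fix a variable in some copies and to identify it in others, separately for each variable.

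## 4 EUCLIDEAN DISTANCE

For a set $S$ of variables, view a function $G$ as a matrix. Its rows are indexed by the configurations of $S$, and its columns $G_y$ by the configurations $y$ of the other variables. Then $\|G\|$ is the Frobenius norm, and we write $\|G\|_{op}$ for the spectral norm.

A $T$-table of width $w$ is linear in $z_v$, so it has rank at most $w$ for $S=V_v$. A table on another tree $T'$ can have exponential rank for this $S$. We show that its important columns can still be found.

### 4.1 Selecting Columns

In the following procedure, the residual matrix $R$ is never written down.

**Procedure 1.** *SelectColumns*$(G,S,\eta,\tau)$

1. initialize $\Lambda=\emptyset$ and $R=G$;
2. while $\|R\|>\tau$ and $\|R^\top R\|^2>\eta^4\|R\|^4$, do lines 3 to 5;
3. find $y$ with $\|R^\top R_y\|^2>\eta^4\|R\|^2\|R_y\|^2$;
4. add the column $G_y$ to $\Lambda$;
5. set $R=(I-\Pi)G$, where $\Pi$ is the orthogonal projector onto the span of $\Lambda$;
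6. return $\Lambda$;

**Lemma 1.** Let $G$ be a $T'$-table, let $0<\tau\le1$, and let $0<\eta\le1/(2\sqrt w)$. Procedure 1 can be run deterministically in time polynomial in $L$, $1/\eta$ and the bit lengths of $\eta$ and $\tau$. Let $\Pi$ project orthogonally onto any space that contains its output. Then every matrix $Z$ of rank at most $w$ satisfies
$$\|(I-\Pi)G\|\le2\|G-Z\|+\tau,\qquad\|(I-\Pi)G\|_{op}\le2\eta\|G-Z\|+\tau .$$

*Proof:* Let $g_1,g_2,\dots$ be the columns selected so far. Then $\Pi=\sum_{j,k}\gamma_{jk}g_jg_k^\top$, where $(\gamma_{jk})$ is the inverse of their Gram matrix. We have
$$\|R_y\|^2=G_y^\top(I-\Pi)G_y,\qquad\|R^\top R_y\|^2=G_y^\top(I-\Pi)GG^\top(I-\Pi)G_y .$$
Each $g_j$ is $G$ with some variables fixed. After expanding $\Pi$, these expressions are linear combinations of polynomially many sums of the form in Proposition 2, with at most eight copies of $G$. The same holds when they are summed over all $y$ that extend a partial configuration.

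The loop condition can therefore be evaluated exactly. The selected columns are columns of the original table, so all numbers involved have bit length polynomial in $L$ and $|\Lambda|$.

When the loop condition holds, the quantity
$$\|R^\top R_y\|^2-\eta^4\|R\|^2\|R_y\|^2$$
has a positive sum over $y$. Fix the variables of $y$ one at a time, keeping the sum positive. This implements line 3.

The resulting $R_y$ is nonzero, so the selected columns remain independent. Adding $G_y$ lowers $\|R\|^2$ by $\|R^\top R_y\|^2/\|R_y\|^2>\eta^4\|R\|^2$. Hence there are $O(\eta^{-4}(L+\log(1/\tau)))$ iterations.

At termination, if $\|R\|\le\tau$, both bounds hold. Otherwise $\|R\|_{op}^4\le\|R^\top R\|^2\le\eta^4\|R\|^4$. Since $(I-\Pi)Z$ has rank at most $w$, the Eckart–Young theorem gives
$$\|G-Z\|^2\ge\|R-(I-\Pi)Z\|^2\ge\|R\|^2-w\|R\|_{op}^2\ge\|R\|^2/4 .$$
Both bounds follow. Enlarging the space increases neither norm. □

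The second bound says that the residual is spread over many directions, so it is nearly orthogonal to every matrix of low rank.

### 4.2 Inner Products across Trees

Let $F_1,F_2$ be $T$-tables of width at most $w$, and let $G_1,G_2$ be $T'$-tables on the same variables. Algorithm 1 estimates $\langle F_1,G_2\rangle$. The other two tables serve to control the error. Here $c$ is a sufficiently large absolute constant.

**Algorithm 1.** *InnerProduct*$(F_1,F_2,G_1,G_2,\varepsilon,\tau)$

1. set $\eta=\varepsilon/(16n^2w)$ and $\tau'=\tau2^{-cL}$;
2. for each non-root node $v$ of $T$, children before parents, do lines 3 and 4;
3. run *SelectColumns*$(G_j,V_v,\eta,\tau')$ for $j=1,2$, and let $\Lambda_v$ be a maximal independent subset of the columns returned;
4. in $F_1$, replace each coordinate of the current $z_v$ by its orthogonal projection onto the span of $\Lambda_v$;
5. return the inner product of the resulting function with $G_2$;

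**Theorem 1.** For rational $\varepsilon,\tau\in(0,1)$, Algorithm 1 runs deterministically in time polynomial in $L$, $1/\varepsilon$ and the bit lengths of $\varepsilon$ and $\tau$. Its output differs from $\langle F_1,G_2\rangle$ by at most
$$\varepsilon\,\|F_1-G_1\|\,\|F_2-G_2\|+\tau .$$

*Proof:* We store each projected $z_v$ by its coefficients in the basis $\Lambda_v$. At a leaf these are computed directly.

At a node $v$ with children $v',v''$, we need the Gram matrix of $\Lambda_v$ and the inner products $\langle g,g'\otimes g''\rangle$ for $g\in\Lambda_v$, $g'\in\Lambda_{v'}$ and $g''\in\Lambda_{v''}$. All three functions are $T'$-tables with some variables fixed, so Proposition 2 applies. Line 5 is the same computation with $g=G_2$. The coefficients at $v$ are a bilinear function of those at its children, given by numbers of polynomial length. Bit lengths therefore add over the tree and remain polynomial.

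For the error, let $v_1,\dots,v_{2n-2}$ be the nodes in the order processed, and let $\Pi_i$ be the projector at $v_i$. Put $F^{(0)}=F_1$ and $F^{(i)}=\Pi_iF^{(i-1)}$, where $\Pi_i$ acts on the matrix for $S=V_{v_i}$. The output is $\langle F^{(2n-2)},G_2\rangle$.

Write $\delta_j=\|F_j-G_j\|$. Lemma 1, with $Z=F_1$ and $Z=F_2$, gives
$$\|(I-\Pi_i)G_1\|\le2\delta_1+\tau',\qquad\|(I-\Pi_i)G_2\|_{op}\le2\eta\delta_2+\tau' .$$
Projectors do not increase norms, so induction gives $\|F^{(i)}-G_1\|\le\delta_1+i(2\delta_1+\tau')$. Hence $E_i=(I-\Pi_i)F^{(i-1)}$ satisfies
$$\|E_i\|\le\|F^{(i-1)}-G_1\|+\|(I-\Pi_i)G_1\|\le2n(2\delta_1+\tau').$$

No ancestor of $v_i$ is processed before $v_i$. Thus $F^{(i-1)}$ is still linear in the current $z_{v_i}$, and $E_i$ has rank at most $w$ for $S=V_{v_i}$. It follows that
$$|\langle E_i,G_2\rangle|=|\langle E_i,(I-\Pi_i)G_2\rangle|\le\sqrt w\,\|E_i\|\,(2\eta\delta_2+\tau').$$
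Since $F_1-F^{(2n-2)}=\sum_iE_i$, the total error is at most
$$4n^2\sqrt w\,(2\delta_1+\tau')(2\eta\delta_2+\tau').$$
As $\delta_1,\delta_2\le2^{O(L)}$, this is at most $\varepsilon\delta_1\delta_2+\tau$. □

**Corollary 1.** There is an FPTAS for $\|F-G\|$, where $F$ and $G$ are tree tables of arbitrary width on arbitrary trees over the same variables. In particular, $dm$ has an FPTAS for NIN-AND tree models.

*Proof:* We have $\|F-G\|^2=\|F\|^2+\|G\|^2-2\langle F,G\rangle$. The first two terms are computed exactly by Proposition 2. Estimate the third by Theorem 1 with $F_1=F_2=F$ and $G_1=G_2=G$. The total error is at most $2\varepsilon\|F-G\|^2+2\tau$.

By (1), $\|F-G\|^2$ is zero or at least $2^{-O(L)}$. Taking $\tau=\varepsilon2^{-c'L}$ for a large constant $c'$, and $\varepsilon$ small, distinguishes these cases and makes the error relative. □

## 5 DIVERGENCES

Divergences are not bilinear in the two tables. We reduce them to Theorem 1 by applying nonlinear functions to each table separately. In this section, the tables are nonnegative and their width is bounded by a constant $r$. They need not be normalized.

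### 5.1 Nonlinear Functions of a Table

For real $\omega$ and $a>0$, define
$$\kappa_\omega(a)=\sqrt a\,\cos(\omega\ln a),\qquad\sigma_\omega(a)=\sqrt a\,\sin(\omega\ln a),$$
and let both be 0 at $a=0$. Differentiating with respect to $\sqrt a$ shows that either function $f$ satisfies
$$|f(a)-f(b)|\le(1+2|\omega|)\,|\sqrt a-\sqrt b|.\tag{2}$$

**Lemma 2.** Fix $r$ and $\Omega$. Let $P$ be a nonnegative $T$-table of width at most $r$, and let $\omega$ and $\tau$ be rational with $|\omega|\le\Omega$ and $0<\tau<1$. In time polynomial in $L$ and the bit lengths of $\omega$ and $\tau$, we can construct $T$-tables within distance $\tau$ of $\kappa_\omega(P)$ and of $\sigma_\omega(P)$.

*Proof:* Evaluate $P$ from the leaves up, rounding every coordinate down to $\lceil\log_2(8n)\rceil+1$ significant bits. Call the result $\tilde P$. Each rounding loses at most a fraction $1/(8n)$. By nonnegativity, these losses multiply over the $2n-1$ nodes, so $\frac34P\le\tilde P\le P$.

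By (1), each rounded coordinate takes $O(nL)$ values, so each node has $O(nL)^r$ possible rounded vectors. The rounded vector at a node is determined by those at its children. Using its indicator as the vector of the node shows that $\mathbf 1[\tilde P=t]$ is a $T$-table of polynomial width, for each of the $O(nL)$ values $t$.

Next, each monomial of degree $k$ in $z_v$ is bilinear in the monomials of degree $k$ in $z_{v'}$ and in $z_{v''}$. Hence $P^k$ is a $T$-table of width at most $(k+1)^r$, which can be constructed in time polynomial in $k$ and $L$.

Put $s=\frac12+i\omega$. Wherever $\tilde P=t>0$, we have $0\le P/t-1\le1/3$ and
$$P^s=t^s\sum_{k\ge0}\binom sk(P/t-1)^k .$$
Cauchy's estimate on the circle of radius $2/3$ gives $|\binom sk|=O((3/2)^k)$. Truncation at degree $K$ therefore has error $2^{O(L)-K}$.

Take $K=O(L+\log(1/\tau))$, and round the real and imaginary parts of the coefficients to polynomially many bits, so that the pointwise error is at most $\tau2^{-L}$. Multiply each polynomial by $\mathbf 1[\tilde P=t]$ and sum over $t>0$. The real and imaginary parts are the required tables. □

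### 5.2 Orders between 0 and 1

Let $u=\ln(a/b)$ and $\beta=\alpha-\frac12$. For $a,b>0$,
$$a^\alpha b^{1-\alpha}=\sqrt{ab}\,\exp(\beta u),\qquad h(a,b)=\sqrt{ab}\,\big(2\cosh(u/2)-2\big).$$
The next lemma replaces $\exp(\beta u)$ by a trigonometric polynomial. It is where the restriction $0<\alpha<1$ enters.

**Lemma 3.** Fix a rational $\beta$ with $|\beta|<\frac12$. Given $\varepsilon\in(0,\frac12)$, we can compute in polynomial time integers $m=O(\log(1/\varepsilon))$ and $K=O(m)$, and rational coefficients $A_j,B_j$, such that
$$g(u)=\sum_{j=0}^K\big(A_j\cos(ju/m)+B_j\sin(ju/m)\big)$$
has $M:=\sum_j(|A_j|+|B_j|)\le(1/\varepsilon)^{O(1)}$ and, for all real $u$,
$$|g(u)-\exp(\beta u)|\le\varepsilon\,\big(2\cosh(u/2)-2\big).$$

*Proof:* Fix $\theta$ with $|\beta|\pi<\theta<\pi/2$, and put $\gamma=|\beta|\pi/(2\theta)$. Then $|\beta|\le\gamma<\frac12$. Expand
$$\exp(\beta m\arcsin z)=\sum_kb_kz^k .$$
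The $b_k$ are rational. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, so $\sum_k|b_k|\le\exp(\gamma\theta m)$. Define $g(u)=\sum_{k\le K}b_k\sin^k(u/m)$. Expanding the powers gives the stated form, with $M\le\exp(\gamma\theta m)$.

Suppose $|u|>\theta m$. Both $|g(u)|$ and $\exp(\beta u)$ are at most $\exp(\gamma|u|)$. If $\theta m\ge3$, then $2\cosh(u/2)-2\ge\frac12\exp(|u|/2)$. The inequality therefore holds when $m$ is a large enough multiple of $\log(1/\varepsilon)$.

Suppose $|u|\le\theta m$. Then $\arcsin(\sin(u/m))=u/m$, so the error is at most
$$\exp(\gamma\theta m)\,|\sin(u/m)|^{K+1}\le\exp(\gamma\theta m)(\sin\theta)^{K-1}u^2 .$$
When $K$ is a large enough multiple of $m$, this is at most $\varepsilon u^2/4\le\varepsilon(2\cosh(u/2)-2)$. □

**Theorem 2.** Fix $r$ and a rational $\alpha\in(0,1)$. There is an FPTAS for $D_\alpha(P,Q)$, where $P$ and $Q$ are nonnegative tables of width at most $r$ on arbitrary trees over the same variables. In particular, there is one for NIN-AND tree models with independent causes.

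*Proof:* For $\alpha\le\frac12$, the weighted arithmetic–geometric mean inequality gives
$$\alpha a+(1-\alpha)b-\alpha h(a,b)=2\alpha\sqrt{ab}+(1-2\alpha)b\ge a^\alpha b^{1-\alpha}.$$
Hence $d_\alpha\ge h$, and the case $\alpha\ge\frac12$ is symmetric. It therefore suffices to compute $D_\alpha$ with error $O(\varepsilon H)$.

Corollary 1 detects the case $P=Q$. Otherwise $H\ge2^{-O(L)}$ by (1). The sums of $P$ and of $Q$ are computed exactly, so it remains to estimate $\sum_xP(x)^\alpha Q(x)^{1-\alpha}$.

By Lemma 3, replacing each term $a^\alpha b^{1-\alpha}$ by $\sqrt{ab}\,g(u)$ changes this sum by at most $\varepsilon H$. Terms with $ab=0$ are zero in both sums. Moreover,
$$\sqrt{ab}\,\cos(\omega u)=\kappa_\omega(a)\kappa_\omega(b)+\sigma_\omega(a)\sigma_\omega(b),$$
$$\sqrt{ab}\,\sin(\omega u)=\sigma_\omega(a)\kappa_\omega(b)-\kappa_\omega(a)\sigma_\omega(b).$$
The new sum is thus a linear combination of inner products $\langle f_1(P),f_2(Q)\rangle$, whose coefficients have total absolute value at most $2M$. Here $f_1,f_2\in\{\kappa_\omega,\sigma_\omega\}$ and $0\le\omega\le K/m=O(1)$.

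For each such inner product, use Lemma 2 to construct tables $F_j$ and $G_j$ within distance $\tau$ of $f_j(P)$ and $f_j(Q)$, for $j=1,2$. By (2),
$$\|F_j-G_j\|=O(\sqrt H+\tau).$$
Theorem 1 with accuracy $\varepsilon/(1+M)$ then estimates $\langle f_1(P),f_2(Q)\rangle$ with error $O(\varepsilon H/(1+M))+\tau2^{O(L)}$. Take $\tau=\varepsilon2^{-c'L}/(1+M)$ for a large constant $c'$. The total error is $O(\varepsilon H)$, and the time is polynomial. □

Unlike Corollary 1, Theorem 2 needs the bound on width.

**Example 2.** Given a CNF formula on $n$ variables, let $Q(x)$ be $4^n$ times the number of clauses violated by $x$, and let $P=Q+1$. Both are nonnegative tables of polynomial width on any tree. If the formula is satisfiable, then $H\ge1$. Otherwise $H\le2^{-n}$. Hence $H$ is NP-hard to approximate when width is unbounded.

### 5.3 KL Divergence

**Theorem 3.** Fix $r$. There is an FPRAS for $D_1(P,Q)$, where $P$ and $Q$ are as in Theorem 2 and $Q(x)>0$ whenever $P(x)>0$. In particular, the KL divergence between NIN-AND tree models with independent causes has an FPRAS in either direction.

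*Proof:* We first compare $d_1$ with $h$. From $\ln t\le t-1$ we get $a\ln(a/b)\ge2a-2\sqrt{ab}$, so $d_1\ge h$. If $a\le4b$ and $b>0$, then $d_1\le(a-b)^2/b\le9h$. If $a>4b>0$, then $h\ge a/4$ and $d_1\le4h\ln(a/b)$. By (1), at every configuration,
$$h\le d_1\le O(L)\,h .\tag{3}$$

Assume $H>0$, since otherwise the answer is 0. Setting leaf vectors to zero restricts a table to the extensions of a partial configuration. Theorem 2 therefore approximates the sum of $h$ over any such set, and we use accuracy $1/(4n)$.

Draw $x$ one variable at a time, choosing each value in proportion to its estimate. The probability $q(x)$ of the outcome is known, and
$$q(x)\ge\left(\frac{1-1/(4n)}{1+1/(4n)}\right)^{n}\frac{h(P(x),Q(x))}{H}\ge\frac{h(P(x),Q(x))}{2H}.$$
The variable $Y=d_1(P(x),Q(x))/q(x)$ has mean $D_1$. By (3), $0\le Y\le O(L)H\le O(L)D_1$, so its variance is $O(L)D_1^2$. By Chebyshev's inequality, the mean of $O(L/\varepsilon^2)$ independent draws suffices. By (1) and (3), the logarithms need only polynomial precision. □

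## 6 LIMITS OF EVALUATION

We return to NIN-AND tree models with $n$ causes. All limits are derived from one pair of read-once formulas.

Let $\varphi$ be a Boolean formula on $k$ variables, with negations pushed to the leaves. By disjoining contradictions of the form $x_i\wedge\neg x_i\wedge\cdots$, we may assume that each variable has equally many positive and negative leaves, and at least one of each. Let $s$ be the number of leaves.

Give each leaf its own block of $b$ new bits, for a total of $N=bs$ bits. A block is *on* if all its bits are 1. Define two formulas on these bits.

- $B$ is $\varphi$ with each leaf replaced by the conjunction of its block.
- $A=\bigwedge_i(U_i\vee U_i')$, where $U_i$ says that all blocks of positive leaves of $x_i$ are on, and $U_i'$ says the same of its negative leaves.

Both formulas are monotone and read each bit exactly once. Below, probabilities refer to uniform inputs. Both $\Pr(A)$ and $\Pr(B)$ are computable exactly, and $\Pr(A)\ge2^{-N}$.

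**Lemma 4.** $A$ implies $B$ iff $\varphi$ is a tautology. Moreover, $|\Pr(B\mid A)-\Pr(\varphi)|\le s2^{-b}$.

*Proof:* Call an input *canonical* if, for each $x_i$, all blocks of one sign are on and no block of the other sign is on. A canonical input satisfies $A$ and encodes an assignment, on which $\varphi$ agrees with $B$. Every input satisfying $A$ lies above a canonical input, and $B$ is monotone. This proves the first claim.

Each assignment is encoded by equally many canonical inputs. Given $A$, the blocks of different variables are independent. The probability that $U_i$ holds and a given negative block of $x_i$ is on is then at most $2^{-b}$, and likewise with the signs exchanged. Hence the input fails to be canonical with conditional probability at most $s2^{-b}$. □

**Theorem 4.** The following hold for pairs of NIN-AND tree models, even if every cause has marginal $1/2$.

1) Computing $dm^2$ exactly is #P-hard.
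2) For each fixed rational $\alpha\notin[0,1]$, approximating $D_\alpha$ within a factor $2^{n^{1/4}}$ is NP-hard.
3) If $D_1$ has an FPTAS, then $\Pr(\varphi)$ can be estimated within $\pm\varepsilon$, for every Boolean formula $\varphi$, deterministically in time polynomial in $|\varphi|$ and $1/\varepsilon$.

*Proof:* Choose $b$ with $s2^{-b}\le2^{-k-2}$, and for part 3 also with $s2^{-b}\le\varepsilon$. Let $t\ge N$ be a sufficiently large integer, and put
$$\lambda=2^{-t},\qquad\mu=2^{-t^2},\qquad\delta=2^{-t^3},\qquad m=t^5 .$$

A *group of level $\ell$* is a dual gate over $m$ causes, each with single-causal probability $\ell/m$. It is absent with probability $2^{-m}$. Otherwise its value lies in $[\ell/m,\ell]$.

Represent each bit by a cause with single-causal probability $1-\delta$, joined by a dual gate to its own group of level $\delta$. Replace conjunctions by direct gates and disjunctions by dual gates. This turns $A$ and $B$ into models $\hat A$ and $\hat B$ on the same causes. Each gate is 1-Lipschitz in each input. So when all groups are present, the values of $\hat A$ and $\hat B$ are within $N\delta$ of the truth values of $A$ and $B$.

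*Part 1.* The mean of $(\hat A-\hat B)^2$ differs from $\Pr(A\ne B)$ by $O(N\delta+N2^{-m})$, which is less than $2^{-N-1}$. Since $\Pr(A\ne B)$ is a multiple of $2^{-N}$, it is determined by $dm^2$. This gives
$$\Pr(A\wedge B)=\tfrac12\big(\Pr(A)+\Pr(B)-\Pr(A\ne B)\big).$$
Lemma 4 then gives the number of satisfying assignments of $\varphi$.

For the other parts, add two more groups $\Gamma$ and $\Gamma'$, and define two models.

- $F$ is a dual gate over $\hat A$, $\Gamma$ and $\Gamma'$, where both groups have level $\delta$.
- $G$ is a direct gate over $\Gamma$, now of level $\lambda$, and a dual gate over $\hat B$ and $\Gamma'$, now of level $\mu$.

Let $P$ and $Q$ be their joint distributions. There are $n=O(t^6)$ causes.

Each model combines $2N+2$ units, namely the bit causes and the groups. Each present unit has value in $[\delta/m,1-\delta/m]$. Hence, on every configuration with an active cause, both CPT entries lie in $[\xi,1-\xi]$, where $\xi=(\delta/m)^{2N+2}=2^{-O(t^4)}$. For fixed $\alpha$, configurations with an absent group therefore contribute at most
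$$(N+2)\,2^{-t^5}\,2^{O(t^4)}\le2^{-t}$$
to $D_\alpha$. On all other configurations, the entries satisfy the bounds in Table 2.

**TABLE 2.** CPT entries when all groups are present

| Bits satisfy | $F$ | $G$ |
|---|---|---|
| $\neg A$ | $F\le(N+2)\delta\le G$ | $\lambda\mu/m^2\le G\le\lambda$ |
| $A\wedge B$ | $F\ge1-N\delta$ | $\lambda/(2m)\le G\le\lambda$ |
| $A\wedge\neg B$ | $F\ge1-N\delta$ | $\lambda\mu/m^2\le G\le2\lambda\mu$ |

*Part 2.* By symmetry, let $\alpha>1$. Then $1+\alpha(\alpha-1)D_\alpha$ is the mean over configurations of
$$F^\alpha G^{1-\alpha}+(1-F)^\alpha(1-G)^{1-\alpha}.$$
In the three rows of Table 2, this expression is $O(1)$, at most $2^{O(t)}$, and at least $2^{(\alpha-1)t^2-O(1)}$, respectively.

If $\varphi$ is a tautology, the third row does not occur, and $D_\alpha\le2^{O(t)}$. Otherwise it occurs with probability at least $2^{-N-1}$, and $D_\alpha\ge2^{(\alpha-1)t^2-O(t)}$. Since $n^{1/4}=O(t^{3/2})$, the stated approximation distinguishes the two cases.

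*Part 3.* The divergence $D_1$ is the mean of the nonnegative quantity
$$F\ln\frac FG+(1-F)\ln\frac{1-F}{1-G}.$$
In the three rows, this is $O(\lambda)$, $O(t)$ and $t^2\ln2+O(t)$, respectively. Since $\lambda\le\Pr(A)$,
$$\frac{D_1}{\Pr(A)\,t^2\ln2}=\Pr(\neg B\mid A)+O(1/t).$$
Take $t\ge1/\varepsilon$. By Lemma 4, an estimate of $D_1$ within a factor $1\pm\varepsilon$ gives $\Pr(\varphi)$ within $\pm O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. □

The conclusion of part 3 would imply circuit lower bounds. Santhanam and Williams [SW13] consider the task of distinguishing unsatisfiable polynomial-size $\mathrm{TC}^0$ circuits on $k$ inputs from those with at least $2^{k-2}$ satisfying assignments. They show that a deterministic algorithm running in time $2^{k-\omega(\log k)}$ implies $\mathrm{NEXP}\not\subseteq\mathrm{TC}^0/\mathrm{poly}$. Such circuits convert to formulas of polynomial size. An FPTAS for the KL divergence between two NIN-AND tree models would therefore imply this separation.

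## 7 CONCLUSION

The error between two NIN-AND tree models can be approximated in polynomial time without expanding their CPTs, even when the trees are unrelated and the error is exponentially small. The choice of measure matters. The Euclidean distance and the fixed-order $\alpha$-divergences with $0<\alpha<1$ have deterministic schemes. The KL divergence lies on the boundary: it has a randomized scheme, and removing the randomness would derandomize additive approximate counting for formulas. Beyond that boundary, approximation is NP-hard.

The running times are polynomials of high degree, and we have not evaluated the algorithms experimentally. Our reductions use extreme single-causal probabilities, so the limits may change when these are bounded away from 0 and 1. We also leave open a deterministic scheme for the total variation distance between NIN-AND tree models with different trees. Its summand $|a-b|$ is not smooth at $a=b$, so the method of Section 5 does not apply.
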